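\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{url}

\newcommand{\defterm}{\textbf}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\Cond}{\mathcal{C}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\prop}{\mathrm{p}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\BPPNP}{\mathrm{BPP}^{\mathrm{NP}}}

\title{Inference in Relational Dependency Networks: A Sharp Transition from Polynomial Time to PSPACE-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Inference in Relational Dependency Networks}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
The log-linear proportion equation turns a Bayesian network into a relational dependency network (RDN). The resulting conditional probabilities are usually inconsistent, so the joint distribution is defined only as the limit of a Gibbs sampler. We determine the complexity of inference in this distribution, under random-order sampling, for the basic model of relational autocorrelation: a binary attribute that tends to agree between friends. The model has two parameters, the probabilities of agreeing with a friend of either value. If one of them is below $e^2/(1+e^2)\approx 0.88$, the sampler converges in $O(n\log^2 n)$ steps on every database with $n$ individuals. If both are above this value, approximating a single marginal to constant accuracy is PSPACE-complete. For equal parameters, estimating pairwise marginals remains PSPACE-hard without evidence and on nearly regular graphs, although it takes polynomial time on exactly regular graphs. It follows that, unless PSPACE collapses to the polynomial hierarchy, no efficient conversion of an RDN to a Markov network preserves its predictions even roughly.
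\end{abstract}

\section{Introduction}

A dependency network specifies one conditional distribution per variable and leaves it to a Gibbs sampler to assemble them into a joint distribution \cite{Heckerman2000}. This suits relational data, where the attribute of one individual depends on the same attribute of linked individuals \cite{Neville2007}. Schulte, Qian, Kirkpatrick, Yin and Sun \cite{Schulte2014} showed how to obtain a relational dependency network (RDN) quickly from a Bayesian network. Their log-linear equation uses the \emph{proportion} of linked individuals with a given value, where a Markov network would use their \emph{count}. They also showed that this choice has a price: in general, no joint distribution has the resulting conditionals.

It is natural to ask whether this inconsistency matters. The sampler still has a stationary distribution. One may hope that it is close to a Markov network, at least when the inconsistency is slight, and there are methods for constructing such a network \cite{Lowd2012}. We give an exact answer in terms of computational complexity for the model at the centre of the running example in \cite{Schulte2014}, an attribute that is correlated between friends. This paper makes three contributions.

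\begin{enumerate}
\item A complete dichotomy for positive autocorrelation of a binary attribute. Below an explicit threshold, sampling takes a nearly linear number of steps on all databases. Above it, approximate inference is PSPACE-complete. The Bayesian network is fixed and has three nodes; only the database varies.
\item A proof that arbitrarily slight inconsistency suffices. Hardness holds when all individuals have almost the same number of friends. If they have exactly the same number, the same problem takes polynomial time.
\item A limit on every conversion of dependency networks to Markov networks, even approximate conversions that introduce hidden variables.
\end{enumerate}

\section{Relational Dependency Networks and Their Joint Distributions}

We recall how a dependency network defines a joint distribution, and then specify the relational model.

\subsection{Dependency Networks and Pseudo-Gibbs Sampling}

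The parameters of a dependency network are its \defterm{Gibbs probabilities}, which give the distribution of each variable when all the others are known. The network is \defterm{consistent} if these are the conditionals of some joint distribution. In either case one can run the \defterm{pseudo-Gibbs sampler}. It keeps the observed variables fixed. In each step it picks an unobserved variable uniformly at random and redraws it from its Gibbs probability. If all Gibbs probabilities are positive, the sampler has a unique stationary distribution, and queries are answered in this distribution.

Heckerman \emph{et al.} \cite{Heckerman2000} visit the variables in a fixed order, on which the result may depend. We use the random order, as do \cite{Alain2015,Takabatake2021,Choi2026}. For relational data it has the advantage that the answers do not depend on how individuals are named.

\subsection{The Autocorrelation Template}

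The \defterm{autocorrelation template} is the Bayesian network
\[
\mathit{attr}(\B)\;\longrightarrow\;\mathit{attr}(\A)\;\longleftarrow\;\mathit{Friend}(\A,\B),
\]
where $\mathit{attr}$ takes the values $+1$ and $-1$, also written $+$ and $-$. Two of its parameters enter the Gibbs probabilities of the attribute:
\[
\theta_s=\theta\big(\mathit{attr}(\A)=s \mid \mathit{attr}(\B)=s,\ \mathit{Friend}(\A,\B)=\mathrm{T}\big),\qquad s\in\{+,-\}.
\]
We assume that they are rational numbers in $(0,1)$, and put $\lambda_s=\ln\frac{\theta_s}{1-\theta_s}$. The template is \defterm{homophilous} if $\theta_++\theta_-\ge1$, or equivalently $\lambda_++\lambda_-\geq0$. This says that the autocorrelation is nonnegative.

A \defterm{database} consists of a simple undirected friendship graph on $n$ individuals, together with observed attribute values for some of them. We assume that each unobserved individual has a friend. Write $\sigma_v$ for the attribute of $v$, and $\prop_v$ for the proportion of $v$'s friends with value $+$. The log-linear proportion equation \cite[Definition~1 and Table~1]{Schulte2014} averages the log-parameters over the friends of $v$, which gives
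\begin{equation}\label{eq:gibbs}
\ln\frac{P(\sigma_v=+\mid\text{rest})}{P(\sigma_v=-\mid\text{rest})}=\lambda_+\prop_v-\lambda_-(1-\prop_v).
\end{equation}
We write $\pi$ for the stationary distribution of the pseudo-Gibbs sampler with these Gibbs probabilities.

\section{The Complexity Dichotomy}

Let
\[
\theta^*=\frac{e^2}{1+e^2}=0.8807\ldots,\qquad b=\tfrac12\min(\lambda_+,\lambda_-).
\]
Both parameters exceed $\theta^*$ exactly when $b>1$. In that case let $\mu\in(0,1)$ be the positive solution of $\mu=\tanh(b\mu)$. Since $\theta^*$ is irrational, the next theorem covers every homophilous template.

\begin{theorem}\label{thm:main}
Fix a homophilous autocorrelation template.
\begin{enumerate}
\item[(a)] Suppose that $\min(\theta_+,\theta_-)<\theta^*$. For every database, starting state and $\delta\in(0,1)$, the pseudo-Gibbs sampler is within total variation distance $\delta$ of $\pi$ after $O(n\log n\,\log(n/\delta))$ steps.
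\item[(b)] Suppose that $\min(\theta_+,\theta_-)>\theta^*$, and fix $\delta\in(0,\mu/2)$. Given a database and an unobserved individual $v$, it is PSPACE-complete to distinguish
\[
\pi(\sigma_v=+)\ge\frac{1+\mu}2-\delta\qquad\text{from}\qquad\pi(\sigma_v=+)\le\frac{1-\mu}2+\delta .
\]
\end{enumerate}
\end{theorem}

\paragraph{Example.} The friendship parameters in the example of \cite{Schulte2014} are $0.55$ and $0.63$, so part (a) applies to them. If both parameters are $0.95$, then $\mu\approx0.848$. It is then PSPACE-complete to tell a marginal above $0.92$ from one below $0.08$.

\medskip
The inconsistency of~\eqref{eq:gibbs} comes from friends who have different degrees. If $\theta_+=\theta_-\geq 1/2$, nothing is observed, and the graph is regular, then $\pi$ is a ferromagnetic Ising model with no external field. It can be sampled in polynomial time for all parameter values \cite{Jerrum1993,Randall1999}. The same holds on every graph if counts replace proportions. The next theorem shows that this tractability does not survive small differences in degree.

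\begin{theorem}\label{thm:regular}
Fix $\theta_+=\theta_->\theta^*$ and $\delta>0$. Estimating $\pi(\sigma_u=\sigma_v)$ to within $\mu^2/5$ is PSPACE-hard, even if no attribute is observed and the maximum degree is at most $1+\delta$ times the minimum degree.
\end{theorem}

These results separate RDNs from Markov networks. We allow a Markov network to have hidden variables, and its factors may be any Boolean circuits that output nonnegative integers. Its marginals can still be approximated in $\BPPNP$, that is, in randomized polynomial time with an NP oracle \cite{Stockmeyer1983,Jerrum1986}. Table~\ref{table:summary} summarizes the comparison.

\begin{corollary}\label{cor:convert}
Fix a template with $\min(\theta_+,\theta_-)>\theta^*$. Each of the following statements implies $\PSPACE=\Sigma_3^p$.
\begin{enumerate}
\item A polynomial-time algorithm maps each database to a Markov network whose single-node marginals are within $\mu/4$ of those of $\pi$.
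\item For each friendship graph and each set of observed individuals, there exists a Markov network of polynomial size whose single-node marginals, given any values for the observed individuals, are within $\mu/4$ of those of $\pi$.
\end{enumerate}
\end{corollary}

\begin{table}
\centering
\caption{Complexity of estimating marginals to constant accuracy. Polynomial time allows randomization. The last row concerns pairwise marginals.\label{table:summary}}
\begin{tabular}{|l|c|c|}\hline
Homophilous template & Counts & Proportions\\\hline
$\min(\theta_+,\theta_-)<\theta^*$ & in $\BPPNP$ & polynomial time\\
$\min(\theta_+,\theta_-)>\theta^*$ & in $\BPPNP$ & PSPACE-complete\\
$\theta_+=\theta_->\theta^*$, no evidence & polynomial time & PSPACE-hard\\\hline
\end{tabular}
\end{table}

\section{Fast Inference Below the Threshold}

We prove Theorem~\ref{thm:main}(a). One parameter may be arbitrarily close to $1$, so the total influence of the friends on an individual can be large. We therefore bound the influence relative to the Gibbs probability itself, and condition on the whole trajectory of one copy of the sampler.

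By symmetry, assume $\lambda_-<2$. Put $c=2-\lambda_->0$ and $L=\lambda_++\lambda_-\ge0$. By~\eqref{eq:gibbs}, the probability of drawing $+$ at $v$ is $g(L\prop_v)$, where $g(t)=1/(1+e^{\lambda_--t})$. For $t\geq0$ we have
\[
(\ln g)'(t)=\frac1{1+e^{t-\lambda_-}}\le\frac1{t+c}.
\]
Integrating gives
\begin{equation}\label{eq:relative}
1-\frac{g(t')}{g(t)}\le\frac{t-t'}{t+c}\qquad(0\le t'\le t).
\end{equation}

Run the sampler from all starting states at once, with the same sequence of individuals. At each step draw one uniform mark in $[0,1]$, and let each copy choose $+$ if the mark is at most its probability of $+$. This preserves the coordinatewise order. It therefore suffices to show that the copy $X$ started from all $+$ meets the copy $Y$ started from all $-$.

Condition on the sequence of individuals and on the entire trajectory of $X$. This confines each mark to an interval. The marks remain independent and uniform on their intervals. Let $\Delta(v)$ be the conditional probability that $X$ and $Y$ currently differ at $v$, and let $\Delta=\max_v\Delta(v)$.

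Consider an update at $v$, and let $t$ and $t'$ be the values of $L\prop_v$ in $X$ and $Y$. If $X$ draws $-$, so does $Y$. If $X$ draws $+$, the mark is uniform on $[0,g(t)]$ and independent of $t'$. The copies can differ only at friends where $X$ has value $+$, so $\E[t-t']\le t\Delta$. By~\eqref{eq:relative}, the new value of $\Delta(v)$ is
\[
\E\Big[1-\frac{g(t')}{g(t)}\Big]\le\frac{t}{t+c}\,\Delta\le\frac{L}{L+c}\,\Delta .
\]
Thus $\Delta$ never increases, and it shrinks by the factor $L/(L+c)<1$ during any period in which every unobserved individual is updated. Successive periods of $\lceil n\ln(2n)\rceil$ steps have this property independently, each with probability at least $1/2$. After $j$ periods, the probability that $X\neq Y$ is therefore at most $n\big(\frac12+\frac{L}{2(L+c)}\big)^j$. This proves part (a). The same argument shows that $O(\log(n/\delta))$ sweeps suffice for any fixed order. \qed

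\section{Evaluating Quantified Formulas Above the Threshold}\label{sec:reduction}

We reduce from the evaluation of quantified Boolean formulas, which is PSPACE-complete \cite{Stockmeyer1973}. The model offers few resources for a computation. All influences are positive, all friendships are mutual, and the stationary distribution does not remember an initial state.

Our construction uses large groups of mutual friends. The majority value of such a group changes only rarely, and larger groups change more slowly than smaller ones. A slow group thus experiences every state of the faster groups, including the unlikely states. We first show that this is enough to evaluate quantifiers if influences can be directed. We then obtain directed influences from differences in degree.

\subsection{Balanced Distributions}

Consider \defterm{units} $1,\ldots,k$ with signs $s_u\in\{+,-\}$, thought of as ordered from slowest to fastest. Unit $u$ has a \defterm{field} $H_u(s)$, a real function of the other signs. The following definition expresses that $u$ changes sign at a rate proportional to $e^{-s_uH_u}$, and reaches equilibrium before any earlier unit moves.

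\begin{definition}\label{def:balanced}
A positive distribution $\nu$ on $\{+,-\}^k$ is \defterm{$C$-balanced} at $u$ for the field $H_u$ if, for every assignment $\xi$ to the units before $u$,
\[
\frac1C\;\le\;\frac{\E_\nu\big[e^{H_u}\,\one\{s_{<u}=\xi,\ s_u=-\}\big]}{\E_\nu\big[e^{-H_u}\,\one\{s_{<u}=\xi,\ s_u=+\}\big]}\;\le\;C .
\]
\end{definition}
Equivalently, the odds of $s_u=+$ given $\xi$ are within a factor $C$ of
\begin{equation}\label{eq:odds}
\frac{\E_\nu[e^{H_u}\mid\xi,\ s_u=-]}{\E_\nu[e^{-H_u}\mid\xi,\ s_u=+]} .
\end{equation}
If $H_u$ depends only on earlier units, this ratio is $e^{2H_u}$.

Let $\Phi=Q_1z_1\cdots Q_tz_t\,\psi$ be a formula of length $r$, with $\psi$ in conjunctive normal form. It may have free variables. Identify $+$ with true, and write $[u]=(1+s_u)/2$. We create $k=O(r)$ units in the following order.
\begin{enumerate}
\item The \defterm{input units} are $\top$, $\bot$, and one unit for each of the two literals of each free variable. They \defterm{encode} an assignment $\zeta$ to the free variables if $s_\top=+$, $s_\bot=-$, and each literal has its truth value under $\zeta$.
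\item For $j=1,\ldots,t$, stage $j$ begins with six \defterm{memory units}, three for each literal of $z_j$. Next come two \defterm{gates} for the conjunctions of the two triples. Then comes a gate $o_j$ for the conjunction of these two gates if $Q_j=\forall$, and for their disjunction if $Q_j=\exists$. The stage ends with two \defterm{literal units}, for $z_j$ and $\neg z_j$.
\item Stage $t+1$ has a disjunction gate for each clause of $\psi$, followed by a gate $o_{t+1}$ for their conjunction.
\end{enumerate}
Let $\Lambda=2r$. Input units have field $0$. The other fields are
\[
\begin{array}{ll}
-\Lambda&\text{for a literal unit,}\\[2pt]
\Lambda\,(4[x]+4[o_{j+1}]-\tfrac52)&\text{for a memory unit of the literal $x$ in stage $j$,}\\[2pt]
4\Lambda\,(\sum_{w}[w]-f+\tfrac12)\quad&\text{for a gate that needs $f$ of its arguments $w$ to be true.}
\end{array}
\]
Expand each field in the signs. Replace a positive constant term $a$ by $a\,s_\top$, and a negative one by $|a|\,s_\bot$. This changes nothing when the inputs encode an assignment. The fields now have the form
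\[
H_u(s)=\sum_{w\ne u}W_{uw}s_w
\]
with nonnegative integer weights, and $\sum_{u,w}W_{uw}=O(r^2)$.

\begin{lemma}\label{lemma:formula}
Fix $C$, and let $\nu$ be $C$-balanced for $H_u$ at every non-input unit $u$. Given that the input units encode $\zeta$, the sign of $o_1$ is the truth value of $\Phi(\zeta)$ with probability $1-o(1)$ as $r\to\infty$.
\end{lemma}

\begin{proof}
Condition on the inputs and let $\omega=e^\Lambda$. Implied constants depend only on $C$. Given any values of the earlier units, a literal unit is true with probability $\Theta(\omega^{-2})$, and a gate errs with probability $O(\omega^{-4})$.

The two literal units of a variable need not have opposite signs. We therefore regard $\psi$ as a monotone function $\varphi_{t+1}$ with a separate argument for each literal. Define $\varphi_j$ as the conjunction (if $Q_j=\forall$) or the disjunction (if $Q_j=\exists$) of $\varphi_{j+1}(\cdot,+,-)$ and $\varphi_{j+1}(\cdot,-,+)$, where the last two arguments are the literals of $z_j$. Each $\varphi_j$ is a monotone function of units before stage $j$, and $\varphi_1=\Phi(\zeta)$. We prove the following claim by downward induction on $j$.

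\begin{quote}
Given any values of the units before stage $j$, the gate $o_j$ is true with probability at least $1-\omega^{-1/2}$ if $\varphi_j$ is true, and at most $\omega^{-2}$ otherwise.
\end{quote}

For $j=t+1$ the error probability is $O(r\omega^{-4})$, which suffices. Let $j\le t$. Consider a memory unit $u$ of the literal $x$ in stage $j$, and let $x'$ be the opposite literal. Condition on any values of the units up to and including $u$. There are two cases.

Suppose that $\varphi_{j+1}$ is true at $(s_x,s_{x'})=(+,-)$. Then $x$ and $o_{j+1}$ are both true with probability $\Omega(\omega^{-2})$, so $\E e^{H_u}=\Omega(\omega^{-2}\omega^{11/2})$. Also $\E e^{-H_u}\le\omega^{5/2}$. By~\eqref{eq:odds}, the odds that $u$ is true given the earlier units are $\Omega(\omega)$.

Suppose that $\varphi_{j+1}$ is false there. For $x$ and $o_{j+1}$ both to be true, either $x'$ is also true or $o_{j+1}$ errs. The probability that both are true is therefore $O(\omega^{-4})$, and
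\[
\E e^{H_u}\le O(\omega^{-4})\,\omega^{11/2}+\omega^{3/2}=O(\omega^{3/2}).
\]
By monotonicity, $\varphi_{j+1}$ is also false at $(-,-)$. Hence $x$ and $o_{j+1}$ are both false with probability at least $1/2$, and $\E e^{-H_u}\ge\omega^{5/2}/2$. The odds that $u$ is true given the earlier units are $O(1/\omega)$.

These bounds hold whatever the earlier memory units do. The conjunction gate of a triple is thus true with probability $1-O(1/\omega)$ in the first case, and $O(\omega^{-3})$ in the second. The same bounds hold for $o_j$, according to whether $\varphi_j$ is true or false. For large $r$ they imply the claim. \qed
\end{proof}

\subsection{The Database}\label{sec:database}

Assume $b>1$. By exchanging the names of the two values, we may assume $\lambda_+\ge\lambda_-$. Put
\[
\beta=(\lambda_++\lambda_-)/4,\qquad h=(\lambda_+-\lambda_-)/4,\qquad\text{so that } b=\beta-h .
\]
We call half the log-odds in~\eqref{eq:gibbs} the \defterm{local field} at $v$. It equals $h$ plus $\beta$ times the average value of $v$'s friends.

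Let $q=r^3$, $J=q^4$ and $N=q^{60}$. We make no attempt to optimize exponents. By padding $\Phi$ we may take $r$ as large as we like, so that $k\le q$ and $\sum W_{uw}\le q$. From now on, asymptotic notation refers to $q\to\infty$, with constants that depend only on the template.

\paragraph{Blocks.} The unobserved individuals form $m=2k$ \defterm{blocks} $V_1,\ldots,V_m$. Unit $u$ has a \defterm{leader} block $V_u$ and a \defterm{follower} block $V_{k+u}$. The size $N_i$ of $V_i$ is the least odd integer that is at least
\[
N+(m-i)\,q^8+\one\{i\le k\}\,N/q^2 .
\]
So the sizes decrease with $i$, and leaders are slightly larger than followers. The \defterm{sign} of a block is its majority value. Define a symmetric $m\times m$ matrix $K$ by
\[
K_{u,k+u}=J,\qquad K_{u,k+w}=W_{uw}\quad(u,w\le k,\ u\neq w),
\]
with zero entries between two leaders and between two followers.

\paragraph{Friendships.} For each pair with $K_{ij}>0$, choose \defterm{ports} $P_{ij}\subset V_i$ and $P_{ji}\subset V_j$. Their common size $p_{ij}$ is an integer within $1$ of $\sqrt{K_{ij}N/(b\mu^2)}$. It lies between $\Omega(q^{30})$ and $O(q^{32})$, so the ports of a block can be chosen disjoint, and they cover a fraction $o(1)$ of it. Two members of a block are friends unless they lie in the same port. Between $P_{ij}$ and $P_{ji}$, all pairs are friends except those in one perfect matching. Every member of $V_i$ then has exactly $N_i-1$ unobserved friends.

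\paragraph{Evidence.} If $h>0$, give each block $V_i$ a set of observed individuals with value $-$, whose number is within $1$ of $hN_i/b$. They are friends with the whole block. We may also \defterm{pin} the leader of an input unit to a value $s$, by adding $q$ further observed individuals with value $s$ who are friends with that whole block.

\medskip
The database can be constructed in time polynomial in $r$. All members of $V_i$ have the same degree $d_i$. The local field at a member is $\beta_i$ times the sum of the values of its unobserved friends, plus a constant $h_i$, where $\beta_i=\beta/d_i$. For an unpinned block, $d_i=\beta N_i/b+O(1)$ and $d_ih_i=hd_i-\beta hN_i/b+O(1)=O(1)$. Pinning to $s$ adds $q$ to $d_i$ and $(h+s\beta)q$ to $d_ih_i$. Writing $c_i=\mu N_ih_i$, we get
\begin{equation}\label{eq:local}
\beta_i=\frac b{N_i}+O\Big(\frac q{N^2}\Big),\qquad
c_i=\begin{cases}O(1)&\text{if $V_i$ is not pinned,}\\ s\cdot\Theta(q)&\text{if $V_i$ is pinned to $s$.}\end{cases}
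\end{equation}
If $h=0$ and no block is pinned, there is no evidence and every $c_i$ is $0$.

The following proposition is the main technical step. It is proved in the appendix.

\begin{proposition}\label{prop:balance}
Under $\pi$, the distribution of the block signs is $(1+o(1))$-balanced at every $i\le m$ for the field
\[
\widehat H_i(s)=c_i+\frac N{N_i}\sum_jK_{ij}s_j .
\]
\end{proposition}

The factors $N/N_i$ are all that remains of the inconsistency. The next lemma shows that they turn the symmetric weights $K$ into the directed weights $W$. A leader almost always changes sign before its follower does. Other units are influenced by it only through its follower, so they have almost no effect on it in return.

\begin{lemma}\label{lemma:oneway}
Under $\pi$, the distribution of the leader signs is $(1+o(1))$-balanced at every $u\le k$ for the field $H_u+c_u$.
\end{lemma}

\begin{proof}
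Write $x$ and $x'$ for the vectors of leader and follower signs. Let $\tau=1/(1+q^{-2})$. Up to an error $O(q^{-51})$, the ratio $N/N_i$ is $\tau$ for leaders and $1$ for followers.

The field of the follower of $w$ depends only on the leaders, and equals $Jx_w+O(q)$. All leaders precede all followers, so Proposition~\ref{prop:balance} gives
\[
\pi(x'\ne x\mid x)\le k\,e^{-2J+O(q)} .
\]
If $x'=x$, then $-x_u\widehat H_u=-\tau J-x_u(H_u(x)+c_u)+o(1)$, because $(1-\tau)|H_u|\le1/q$. In all cases $-x_u\widehat H_u\le\tau J+O(q)$. Therefore
\[
\E_\pi\big[e^{-x_u\widehat H_u}\mid x\big]=e^{-\tau J}\Big((1+o(1))\,e^{-x_u(H_u(x)+c_u)}+O\big(e^{-2(1-\tau)J+O(q)}\big)\Big).
\]
The first term in the parentheses is at least $e^{-O(q)}$. The second is negligible in comparison, since $(1-\tau)J\ge q^2/2$. Substitute this expression into the balance condition of Proposition~\ref{prop:balance} at $u$, and cancel $e^{-\tau J}$. \qed
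\end{proof}

In a Markov network we would have $\tau=1$, and the second term would not be negligible. This is the step at which the reduction needs inconsistency.

\section{Related Work}

\emph{Dependency networks.} Heckerman \emph{et al.} \cite{Heckerman2000} treat inconsistent networks as perturbations of consistent ones. Takabatake and Akaho \cite{Takabatake2021} bound a divergence between the conditionals of the stationary distribution and those of a reference distribution. Lowd \cite{Lowd2012} converts a dependency network to a Markov network in closed form, exactly if it is consistent and by averaging otherwise. Schulte \emph{et al.} \cite{Schulte2014} observe that no Markov logic network has the conditionals of their equation. Corollary~\ref{cor:convert} moves this obstruction from exact conditionals to approximate marginals, and to all compact Markov networks. Proportions in acyclic relational models are studied by Weitk\"amper \cite{Weitkamper2022}.

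\emph{PSPACE-hardness.} The closest result is due to Emerson \cite{Emerson2026}. For two conditionals given by circuits, he shows that deciding consistency is co-NP-complete if they are positive, and PSPACE-complete if zeros are allowed. He deduces that the joint distribution may lack a compact representation. PSPACE-hardness is also known for testing convergence of Markov chains given by circuits \cite{Bhatnagar2010}, for sink equilibria of games \cite{Fabrikant2008}, and for deterministic majority networks \cite{Goles2015}. These problems have circuits or noise-free update rules available to carry out a computation. Our problem has one fixed monotone rule whose probabilities are bounded away from zero, and no initial state or update schedule. We know of no earlier PSPACE-hardness result for the stationary distribution of such a system.

\emph{Spin systems.} Weitz \cite{Weitz2006} and Sly \cite{Sly2010} established a sharp transition from polynomial time to NP-hardness for the hard-core model. For Markov networks, the hard side of such a transition cannot go beyond $\BPPNP$. Using a gadget with two phases as a single spin is a standard device in that literature, and cliques serve this purpose in \cite{Galanis2024}. The constant $e^2$ also arises as a weak-interaction limit of the threshold of Guo and Lu \cite{Guo2018} for ferromagnetic Markov networks. Our analysis of one block follows the potential-theoretic approach to metastability \cite{Bovier2015}, and fast mixing of a clique within one phase goes back to \cite{Levin2010}. In physical terms, Equation~\eqref{eq:gibbs} gives each individual a temperature proportional to its degree. Landauer \cite{Landauer1975} pointed out that with unequal temperatures, the occupation of stable states depends on the paths between them. Lemma~\ref{lemma:oneway} exploits this effect.

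\section{Conclusion and Future Work}

We classified approximate inference for the RDNs that the log-linear proportion equation derives from a homophilous autocorrelation template. The classification can be read off two Bayesian network parameters. Below the threshold, the sampler converges quickly on every database despite the inconsistency. Above it, the stationary distribution can encode any polynomial-space computation. The hardness extends to every class of dependency networks that contains this example, such as networks with logistic regression conditionals.

Our lower bound is a worst-case result for random-order sampling, and it uses graphs of large degree. It remains open whether it holds for a fixed order or for bounded degree. Another question is where the threshold lies for negative autocorrelation, and for attributes with more than two values.

\appendix
\section*{Appendix: Proof of PSPACE-Completeness}
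\setcounter{section}{1}
\setcounter{subsection}{0}

We first estimate how fast one block changes sign in a frozen environment. We then use monotonicity to transfer the estimate to the full sampler, which gives Proposition~\ref{prop:balance}. The last part assembles the theorems.

Throughout, $R$ stands for a quantity $\exp(O(q^5))$ that may change between occurrences, and $A\asymp B$ means $A/R\le B\le RA$. This notation absorbs polynomials in $N$ and factors $\exp(O(q^4\log N))$. We use two times,
\[
T_0=e^{q^6},\qquad T=e^{q^7}.
\]
We run the sampler in continuous time, which does not change $\pi$. Each unobserved individual has an independent Poisson \defterm{clock} of rate one, whose rings carry independent uniform marks. At a ring, the individual takes the value $+$ if the mark is at most its Gibbs probability of $+$.

\subsection{One Block in a Frozen Environment}

Fix a block $V_i$. For a configuration $\sigma$ of the block, let $M$ be the sum of its values, let $a=M/N_i$, and let $a_j$ be the average over the port $P_{ij}$. Sums over $j$ range over the ports of $V_i$. The configurations with $M=\ell$ form \defterm{slice} $\ell$, and $\sgn\sigma$ is the sign of $M$.

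Let $\rho_0(\sigma)\propto\exp(bM^2/(2N_i))$ be the Curie--Weiss distribution. Stirling's formula gives
\begin{equation}\label{eq:stirling}
\rho_0(M=\ell)\asymp e^{-N_iI(\ell/N_i)},
\end{equation}
where $I$ is the even function with $I'(a)=\operatorname{artanh}a-ba$ and $I(\mu)=0$. It decreases on $[0,\mu]$ and increases on $[\mu,1]$, with $I''(0)<0<I''(\mu)$. Hence there is a constant $c>0$ such that
\begin{equation}\label{eq:wells}
I(a)\ge c\,(|a|-\mu)^2\quad(|a|\le1),\qquad I(a)\le I(0)-c\,a^2\quad(|a|\le\mu).
\end{equation}
Put $\varepsilon_i=e^{-N_iI(0)}$, so that $\rho_0(M=\pm1)\asymp\varepsilon_i$.

For a uniform point of any slice, Hoeffding's inequality for sampling without replacement \cite{Hoeffding1963} gives $\Pr(|a_j-a|>\delta)\le2e^{-p_{ij}\delta^2/2}$. Since $p_{ij}=\Omega(q^{30})$,
\begin{equation}\label{eq:hoeffding}
\Pr\big(\max\nolimits_j|a_j-a|>q^{-8}/2\big)\le e^{-\Omega(q^{14})}.
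\end{equation}

For $y\in[-1,1]^m$, the \defterm{frozen chain} with environment $y$ updates $V_i$ like the sampler, with one change. For $v\in P_{ij}$, the sum of the values of $v$'s friends in $V_j$ is replaced by the constant $p_{ij}y_j$. All members of $V_i$ have the same degree, so this chain is reversible. Its stationary distribution is $\rho=\rho_0e^U/Z$, where $Z$ normalizes and
\[
U=\Big(\beta_i-\frac b{N_i}\Big)\frac{M^2}2+h_iM+\sum_j\beta_ip_{ij}^2\Big(y_ja_j-\frac{a_j^2}2\Big).
\]
We have $\sum_j\beta_ip_{ij}^2=O(q^4)$. With~\eqref{eq:local}, this gives $|U|=O(q^4)$, so $\rho\asymp\rho_0$ pointwise. Write $\rho_s=\rho(\sgn=s)$ for $s\in\{+,-\}$; then $\rho_s\asymp1$. All estimates below are uniform in $y$.

The first lemma gives rough bounds that involve the full sampler.

\begin{lemma}\label{lemma:rough}
\begin{enumerate}
\item[(i)] $\pi(M=\ell)\asymp\rho_0(M=\ell)$ for all $\ell$. In the stationary sampler, $V_i$ changes sign during a period of length $t$ with probability at most $Rt\varepsilon_i$.
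\item[(ii)] There is a function $\chi_i$ of $M$ with $\E_\pi\chi_i\le RT_0\varepsilon_i$ and the following property. Every frozen chain started at $\sigma$ has sign $-\sgn\sigma$ at time $T_0$ with probability at most $\chi_i(M(\sigma))$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the sampler and in every frozen chain, the local field at $v$ differs from the Curie--Weiss value $b(M-\sigma_v)/N_i$ by $O(q/N)$, plus $O(p_{ij}/N)$ if $v\in P_{ij}$. Each difference is $o(1)$, and their absolute values sum to $O(q^4)$. The logarithm of a flip rate is a Lipschitz function of the local field. So if $n'\ge1$ members have a given value, the total rate at which they flip is within a factor $\exp(O(q^4/n'))$ of the Curie--Weiss rate.

Under $\pi$, the probability flows from $M=\ell$ to $M=\ell+2$ and back are equal. Multiplying the resulting ratios, and using $\sum_{n'\le N_i}q^4/n'=O(q^4\log N)$, gives $\pi(M=\ell)\asymp\rho_0(M=\ell)$. The expected number of sign changes in time $t$ is at most $tN_i\,\pi(|M|=1)$. This proves (i).

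For (ii), consider negative $M$; the positive case is symmetric. Take the birth-and-death chain on the values of $M$ whose upward rates are the above upper bounds, and whose downward rates are the lower bounds. By the same calculation, its stationary distribution $\nu^\uparrow$ satisfies $\nu^\uparrow(\ell)\asymp\rho_0(M=\ell)$. It can be coupled to stay above the process $M$ of any frozen chain, by matching their jumps whenever the two are equal. For $\ell<0$, let $\chi_i(\ell)$ be the probability that it is positive at time $T_0$ when started at $\ell$. Counting its stationary jumps from $-1$ to $1$ gives $\sum_{\ell<0}\nu^\uparrow(\ell)\chi_i(\ell)\le RT_0\varepsilon_i$. By (i), the same bound holds with $\pi$ in place of $\nu^\uparrow$. \qed
\end{proof}

Now fix a frozen chain. Norms and inner products refer to $\rho$. An edge $e$ of the cube joins two configurations that differ at one individual. Its conductance $\Cond_e$ is the stationary flow across it in either direction. The Dirichlet form is $\Dir(f)=\sum_e\Cond_e(\nabla_ef)^2$, where $\nabla_ef$ is the value of $f$ at the upper end of $e$ minus its value at the lower end.

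Let $E_\ell$ be the set of edges between slices $\ell$ and $\ell+2$, and let $F(\ell)$ be the uniform average of $f$ over slice $\ell$. Each end of a uniform edge of $E_\ell$ is uniform in its slice, so
\begin{equation}\label{eq:increment}
F(\ell+2)-F(\ell)=\avg_{e\in E_\ell}\nabla_ef .
\end{equation}
Let $\ell^*$ be the largest odd integer not exceeding $\mu N_i$, and put $\bar f(\sigma)=F(\ell^*\sgn\sigma)$. The next lemma says that the sign is the only slowly changing feature of a block.

\begin{lemma}\label{lemma:poincare}
Every function $f$ satisfies $\|f-\bar f\|^2\le R\,\Dir(f)$.
\end{lemma}

\begin{proof}
Let $D_\ell=\avg_{e\in E_\ell}(\nabla_ef)^2$. Flip rates lie between two positive constants and $\rho\asymp\rho_0$, so $\Dir(f)\asymp\sum_\ell\rho_0(M=\ell)D_\ell$.

Take two independent uniform points of slice $\ell<N_i$. Join them by a uniformly random shortest path in $E_\ell$, which has at most $N_i$ edges. By symmetry under permutations of $V_i$, each edge of the path is uniform in $E_\ell$ given the length. By Cauchy--Schwarz, the variance of $f$ on the slice is at most $N_i^2D_\ell$. Slice $N_i$ is a single point.

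By~\eqref{eq:increment}, $(F(\ell)-F(\ell^*\sgn\ell))^2\le N_i\sum_{\ell'}D_{\ell'}$, where $\ell'$ runs over the slices between $\ell$ and $\ell^*\sgn\ell$. For these slices, $\rho_0(M=\ell)\le R\,\rho_0(M=\ell')$ by~\eqref{eq:stirling} and the shape of $I$. Multiply both estimates by $\rho_0(M=\ell)$ and sum over $\ell$. \qed
\end{proof}

Let $\gamma$ be the spectral gap of the frozen chain, and define
\[
\eta_i(y)=c_i+\mu\sum_j\beta_ip_{ij}^2y_j .
\]

\begin{lemma}\label{lemma:gap}
There is a number $\kappa_i\asymp\varepsilon_i$, independent of $y$, such that for $s\in\{+,-\}$,
\[
\gamma\,\rho_{-s}=(1+o(1))\,\kappa_i\,e^{-s\,\eta_i(y)} .
\]
\end{lemma}

\begin{proof}
Replacing every $a_j$ by $a$ turns $U$ into $\bar U(a)=\alpha a^2+\eta_i(y)\,a/\mu$, where $\alpha$ does not depend on $y$. Both coefficients are $O(q^4)$, and $|U-\bar U(a)|=O(q^4)\max_j|a_j-a|$. By~\eqref{eq:hoeffding},
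\begin{equation}\label{eq:sliceavg}
\avg_{\text{slice }\ell}\,e^{\pm U}=(1+o(1))\,e^{\pm\bar U(\ell/N_i)} .
\end{equation}
By~\eqref{eq:wells}, the slices with $\big||a|-\mu\big|>q^{-8}$ have total probability $e^{-\Omega(q^{44})}$. Hence
\begin{equation}\label{eq:mass}
\rho_s=(1+o(1))\,e^{\bar U(s\mu)}/(2Z).
\end{equation}

Let $\Res$ be the supremum of $(F(\ell^*)-F(-\ell^*))^2/\Dir(f)$ over nonconstant $f$. With sums over the slices $-\ell^*\le\ell<\ell^*$, we have
\begin{equation}\label{eq:resistance}
\sum_\ell\frac1{|E_\ell|\,\avg_{E_\ell}\Cond_e}\;\le\;\Res\;\le\;\sum_\ell\frac{\avg_{E_\ell}(1/\Cond_e)}{|E_\ell|}.
\end{equation}
For the lower bound, take the function of $M$ whose increments are the summands on the left, and which is constant beyond $\pm\ell^*$. For the upper bound, sum~\eqref{eq:increment} and apply Cauchy--Schwarz.

In the Gibbs sampler for $\rho_0$, all edges of $E_\ell$ have the same conductance $\Cond^0_\ell$. Put $\res_\ell=1/(|E_\ell|\Cond^0_\ell)\asymp e^{N_iI(\ell/N_i)}$ and $\Res_0=\sum_\ell\res_\ell\asymp1/\varepsilon_i$. An edge $e\in E_\ell$ with lower end $\sigma$ has $\Cond_e=(1+o(1))\,\Cond^0_\ell\,e^{U(\sigma)}/Z$. By~\eqref{eq:sliceavg}, both sides of~\eqref{eq:resistance} equal
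\[
(1+o(1))\,Z\sum_\ell\res_\ell\,e^{-\bar U(\ell/N_i)} .
\]
By~\eqref{eq:wells}, the terms with $|\ell|/N_i>q^{-8}$ are negligible, both here and in $\Res_0$. For the other terms, $\bar U=o(1)$. So $\Res=(1+o(1))\,Z\,\Res_0$.

Finally, $\gamma^{-1/2}$ is the supremum of the standard deviation of $f$ divided by $\Dir(f)^{1/2}$. The standard deviation of $\bar f$ is $(\rho_+\rho_-)^{1/2}|F(\ell^*)-F(-\ell^*)|$. Lemma~\ref{lemma:poincare} and the triangle inequality give
\[
\big|\gamma^{-1/2}-(\rho_+\rho_-\Res)^{1/2}\big|\le R .
\]
Since $\rho_+\rho_-\Res=e^{\Theta(N)}$, we conclude that $\gamma\rho_{-s}=(1+o(1))/(\rho_s\Res)$. With~\eqref{eq:mass}, this proves the lemma for $\kappa_i=2e^{-\alpha\mu^2}/\Res_0$. \qed
\end{proof}

Call a configuration \defterm{typical} if $a$ and all the $a_j$ are within $q^{-8}$ of $\mu\sgn\sigma$. A path of typical configurations cannot change sign.

\begin{lemma}\label{lemma:frozen}
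Start a frozen chain at any configuration $\sigma$, and let $s=\sgn\sigma$.
\begin{enumerate}
\item[(i)] Its sign at time $T$ is $-s$ with probability
\[
(1+o(1))\,T\kappa_i\,e^{-s\,\eta_i(y)}+O\big(\chi_i(M(\sigma))\big).
\]
\item[(ii)] It is typical throughout $[T_0,T_0+T]$ with probability at least $1-e^{-q^{13}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the subspace $F(\ell^*)=F(-\ell^*)=0$, which has codimension two, Lemma~\ref{lemma:poincare} gives $\Dir(f)\ge\|f\|^2/R$. By the min-max principle, all eigenvalues of the negative generator after $0$ and $\gamma$ are at least $1/R$. Let $\phi$ be a unit eigenfunction for $\gamma$, and let $P_t$ be the transition semigroup. Every configuration has probability at least $e^{-O(N)}$, and $T_0/R\ge N^3$. So for $0\le f\le1$ and $t\ge T_0$, the spectral expansion gives
\begin{equation}\label{eq:spectral}
P_tf(\sigma)=\E_\rho f+e^{-\gamma t}\phi(\sigma)\langle\phi,f\rangle+O(e^{-N^2}).
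\end{equation}

Take $f=\one\{\sgn=-s\}$ and compare the times $T$ and $T_0$:
\[
P_Tf(\sigma)=\rho_{-s}\big(1-e^{-\gamma(T-T_0)}\big)+e^{-\gamma(T-T_0)}P_{T_0}f(\sigma)+O(e^{-N^2}).
\]
Since $\gamma T=o(1)$ and $T_0=o(T)$, part (i) follows from Lemmas~\ref{lemma:gap} and~\ref{lemma:rough}(ii).

For (ii), note that $\phi$ has mean zero and $\|\phi-\bar\phi\|^2\le R\gamma=o(1)$. Its projection onto the functions of the sign therefore has norm $1-o(1)$, which means that $|\langle\phi,f\rangle|=(1-o(1))(\rho_+\rho_-)^{1/2}\ge1/R$. Since $0\le P_{T_0}f\le1$, Equation~\eqref{eq:spectral} gives $e^{-\gamma T_0}|\phi(\sigma)|\le R$.

Let $B$ be the set of configurations that are not typical. By~\eqref{eq:wells} and~\eqref{eq:hoeffding}, $\rho(B)\le e^{-\Omega(q^{14})}$. Let $f_B(\sigma')$ be the probability of visiting $B$ within time $T$ from $\sigma'$. The stationary flow into $B$ equals the flow out of it, so $\E_\rho f_B\le(1+N_iT)\rho(B)\le e^{-\Omega(q^{14})}$. Also $|\langle\phi,f_B\rangle|\le(\E_\rho f_B)^{1/2}$. Applying~\eqref{eq:spectral} to $f_B$ at time $T_0$ proves (ii). \qed
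\end{proof}

\subsection{The Balance of Block Signs}

We now prove Proposition~\ref{prop:balance}. Start the full sampler from $\pi$ at time $-T_0$. Let $S(t)$ be its vector of block signs at time $t$, and write $\pi(s)=\Pr(S(0)=s)$.

A sign change is far less likely than a fluctuation in another block, so a union bound cannot dispose of such fluctuations. The proof of the next lemma confines them to an event that is independent of the clocks that cause the sign change.

\begin{lemma}\label{lemma:flux}
For every $i$ and every $s\in\{+,-\}^m$,
\[
\Pr\big(S(0)=s,\ S_i(T)=-s_i\big)=T\kappa_i\Big((1+o(1))\,e^{-s_i\widehat H_i(s)}\,\pi(s)+O(e^{-q^7/2})\Big).
\]
\end{lemma}

\begin{proof}
For each block $V_j$, run the two frozen chains with environments $(-1,\ldots,-1)$ and $(1,\ldots,1)$. Start both at time $-T_0$ from the sampler's configuration on $V_j$, and drive them by the clocks of $V_j$. By induction over the rings, the sampler's configuration on $V_j$ always lies between them.

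Let $G_j$ be the event that both chains are typical throughout $[0,T]$ and have the same sign at time $0$. By Lemmas~\ref{lemma:frozen}(ii) and~\ref{lemma:rough}(ii), it fails with probability at most $2e^{-q^{13}}+RT_0\varepsilon_j\le3e^{-q^{13}}$. On $G_j$, the sampler's configuration on $V_j$ is typical with constant sign throughout $[0,T]$. Let $G=\bigcap_{j\ne i}G_j$.

Condition on the initial state, on all clocks up to time $0$, and on the clocks outside $V_i$ up to time $T$. This determines the state at time $0$ and whether $G$ occurs. The clocks of $V_i$ after time $0$ keep their distribution. Suppose that $S(0)=s$, and let $\sigma$ be the configuration of $V_i$ at time $0$.

If $G$ occurs, let $y^\pm_j=\mu s_j\pm2q^{-8}$. For $v\in P_{ij}$, the sum of the values of $v$'s friends in $V_j$ stays between $p_{ij}y_j^-$ and $p_{ij}y_j^+$ during $[0,T]$, whatever the clocks of $V_i$ do. So the configuration of $V_i$ lies between the frozen chains with environments $y^-$ and $y^+$ that start from $\sigma$ at time $0$. By~\eqref{eq:local} and the choice of the port sizes,
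\[
\eta_i(y^\pm)=c_i+\mu^2\sum_j\beta_ip_{ij}^2s_j+O(q^{-4})=\widehat H_i(s)+o(1).
\]
The sign is a monotone function. By Lemma~\ref{lemma:frozen}(i), the conditional probability that $S_i(T)=-s_i$ is therefore
\[
(1+o(1))\,T\kappa_i\,e^{-s_i\widehat H_i(s)}+O\big(\chi_i(M(\sigma))\big).
\]

If $G$ fails, compare instead with the two extreme frozen chains started from $\sigma$ at time $0$. The conditional probability is then at most $RT\kappa_i+O(\chi_i(M(\sigma)))$.

Taking expectations gives the stated main term. The error is at most
\[
RT\kappa_i\Pr(G\text{ fails})+O(\E_\pi\chi_i)\le RT\kappa_i\big(e^{-q^{13}}+T_0/T\big)\le T\kappa_i\,e^{-q^7/2}.
\]
\qed
\end{proof}

Fix $i$ and an assignment $\xi$ to the signs of the earlier blocks. By stationarity, the event $\{S_{<i}=\xi,\ S_i=+\}$ has the same probability at times $0$ and $T$. So the two probabilities
\begin{gather*}
\Pr\big(S_{<i}(0)=\xi,\ S_i(0)=-,\ S_i(T)=+\big),\\
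\Pr\big(S_{<i}(0)=\xi,\ S_i(0)=+,\ S_i(T)=-\big)
\end{gather*}
differ by at most the probability that an earlier block changes sign in $[0,T]$. Each earlier block has at least $q^8/2$ more members than $V_i$. By Lemma~\ref{lemma:rough}(i), the difference is at most $\sum_{j<i}RT\varepsilon_j\le T\kappa_i\,e^{-\Omega(q^8)}$. Sum Lemma~\ref{lemma:flux} over the at most $2^m$ sign vectors that extend $\xi$, and divide by $T\kappa_i$. This gives
\begin{multline}\label{eq:almost}
\E_\pi\big[e^{\widehat H_i}\one\{s_{<i}=\xi,\ s_i=-\}\big]\\
=(1+o(1))\,\E_\pi\big[e^{-\widehat H_i}\one\{s_{<i}=\xi,\ s_i=+\}\big]+O(e^{-q^6}).
\end{multline}

It remains to remove the additive error. We show by induction on $i$ that $\pi(s_{<i}=\xi)\ge e^{-5q^4(i-1)}$ for all $\xi$. This is trivial for $i=1$. Suppose that it holds for $i$. Since $|\widehat H_i|\le2q^4$ and $i\le2q$, one of the two expectations in~\eqref{eq:almost} is at least $e^{-O(q^5)}$. Their ratio is therefore $1+o(1)$, uniformly in $i$ and $\xi$, which is the balance condition at $i$. In particular, the odds of $s_i=+$ given $\xi$ lie between $e^{-4q^4}/2$ and $2e^{4q^4}$. Each sign thus has conditional probability at least $e^{-5q^4}$. This completes the induction and proves Proposition~\ref{prop:balance}. \qed

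\subsection{From Block Signs to Queries}

Lemma~\ref{lemma:rough}(i) and~\eqref{eq:wells} show that, with probability $1-o(1)$, the average value in $V_i$ is $\mu s_i+o(1)$. The same holds for the average over the members outside the ports. Any permutation of these members is an automorphism of the database, so it preserves $\pi$. Choose one such member $v_i$ in each block. Then for $i\neq j$,
\begin{equation}\label{eq:readout}
\E_\pi[\sigma_{v_i}]=\mu\,\E_\pi[s_i]+o(1),\qquad\E_\pi[\sigma_{v_i}\sigma_{v_j}]=\mu^2\,\E_\pi[s_is_j]+o(1).
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:main}(b).}
Given $\Phi$ and an assignment $\zeta$ to its free variables, build the database of Section~\ref{sec:database}. Pin the leaders of the input units to the values that encode $\zeta$. By Lemma~\ref{lemma:oneway} and~\eqref{eq:local}, they all take these values with probability at least $1-ke^{-\Omega(q)}$. Every other leader has $c_u=O(1)$. So the distribution of the leader signs is $C$-balanced for $H_u$ at each non-input unit, where $C$ depends only on the template. By Lemma~\ref{lemma:formula} and~\eqref{eq:readout}, the individual $v=v_{o_1}$ has
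\[
\pi(\sigma_v=+)=\begin{cases}(1+\mu)/2+o(1)&\text{if $\Phi(\zeta)$ is true,}\\(1-\mu)/2+o(1)&\text{if $\Phi(\zeta)$ is false.}\end{cases}
\]
This proves PSPACE-hardness.

For membership in PSPACE, note that the Gibbs probabilities are bounded below by a positive constant. The sampler therefore moves from any state to any other in $n$ steps with probability at least $2^{-O(n\log n)}$. After $2^{O(n^2)}$ steps it is within any fixed distance of $\pi$. An entry of this power of the transition matrix can be computed by $O(n^2)$ levels of recursive squaring, reusing space. Each level loses $O(n)$ bits of precision, so polynomial space suffices. \qed

\paragraph{Proof of Theorem~\ref{thm:regular}.}
Now $h=0$. Take $\Phi$ without free variables and pin no block. There is no evidence, every $c_i$ is $0$, and the degrees $N_i-1$ agree up to a factor $1+O(q^{-2})$. The units $\top$ and $\bot$ come first and have field $0$. By Lemma~\ref{lemma:oneway}, each of the four sign pairs of their leaders has probability $1/4+o(1)$.

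Let $x\in\{+1,-1\}$ be the truth value of $\Phi$. Given $(s_\top,s_\bot)=(+,-)$, Lemmas~\ref{lemma:formula} and~\ref{lemma:oneway} show that $s_{o_1}=x$ with probability $1-o(1)$. Reversing all values preserves $\pi$. So given $(s_\top,s_\bot)=(-,+)$, we have $s_{o_1}=-x$ with probability $1-o(1)$. Hence $\E_\pi[s_{o_1}(s_\top-s_\bot)]=x+o(1)$. For $v=v_{o_1}$, Equation~\eqref{eq:readout} gives
\[
\pi(\sigma_v=\sigma_{v_\top})-\pi(\sigma_v=\sigma_{v_\bot})=x\,\mu^2/2+o(1).
\]
Estimates of these two probabilities to within $\mu^2/5$ determine $x$. \qed

\paragraph{Proof of Corollary~\ref{cor:convert}.}
Take any language in PSPACE. For each input length there is a polynomial-time constructible formula $\Phi$ such that $\Phi(\zeta)$ is true exactly for the strings $\zeta$ of that length in the language \cite{Stockmeyer1973}. In the reduction for Theorem~\ref{thm:main}(b), the graph, the set of observed individuals and $v$ depend only on $\Phi$. The string $\zeta$ determines only the observed values.

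Take $\delta=\mu/8$. Under either hypothesis, the Markov network gives $\sigma_v=+$ a probability of at least $1/2+\mu/8$ or at most $1/2-\mu/8$, according to whether $\zeta$ is in the language. This probability is a ratio of two \#P functions. Each can be approximated to within any fixed relative error in $\BPPNP$ \cite{Stockmeyer1983,Jerrum1986}. Under the first hypothesis we compute the network, and under the second we supply it as advice. Supplying the random bits as advice too gives $\PSPACE\subseteq\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$. By the Karp--Lipton theorem for PSPACE \cite{Karp1980}, relative to an NP oracle, this implies $\PSPACE=\Sigma_3^p$. \qed

\end{document}
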